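# Iterated Logarithms in the Minimax Cost of Imperfect Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooled ERM learns a binary graph classifier from $m$ labels at rate $\sqrt{d/m}$, where $d$ is the VC dimension across the classes of a fixed explanation map. Its guarantee also charges three times the insufficiency of the explanations, measured by mean absolute deviation of label probabilities and summed over all classes. We determine how much of this sum must be charged, in the worst case over hypothesis classes and with unrestricted computation. The rate $\sqrt{d/m}$ can be kept while charging only the $O(d\log^*(m/d))$ worst classes. As $m/d$ grows, this order is necessary for every learner and every fixed coefficient. Charging fewer classes gives an infinite hierarchy of rates: with coefficient one and fixed $r\ge d$, the optimal rate for $r$ charged classes is $\sqrt{\log^{(k)}(m)/m}$, where $\log^{(k)}$ is the logarithm iterated $k=\lfloor r/d\rfloor$ times. We also find, up to universal constants, the minimax excess risk when every class contributes at most $\lambda$ to the insufficiency. At $\lambda=1/\sqrt{dm}$ it is $\sqrt{d/m}\,\log^*(m/d)$. For each $d$, a single hypothesis class gives all the lower bounds.

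## 1 Introduction

A chemist who groups molecules by their functional groups expects every group to contain exceptions. A nearby substituent may suppress the activity of an otherwise reactive fragment, so the group predicts the label well without accounting for all of it. With thousands of groups, each can be responsible for very little error while the total is large. Does a learner have to pay for all of them?

The guarantee of Anonymous (2027) pays for all of them. Let $\Delta_t$ be the contribution of explanation class $t$ to the mean gap between graph-level and class-level label probabilities. Their learner, pooled ERM, has excess risk at most $3\sum_t\Delta_t+O(\sqrt{d/m})$. They show that the second term is optimal and give no minimax lower bound for the first. A hypothesis class of across-class dimension $d$ can be simultaneously unrestricted on at most $d$ explanation classes. It is therefore natural to expect that a better learner could keep the rate and pay only for the $d$ largest $\Delta_t$, or for some constant multiple of that number.

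This expectation is false, even for $d=1$. A learner that pays once for the worst class has worst-case rate $\sqrt{\log m/m}$ at best. Paying for the two worst classes improves this to $\sqrt{\log\log m/m}$, and paying for three improves it to $\sqrt{\log\log\log m/m}$. All these rates are attained. The rate $1/\sqrt m$ is reached only after order $\log^*m$ classes.

Two difficulties arise in proving this. First, a hard instance must defeat the learner on many more than $d$ classes at once. A small dimension forces the behavior of a hypothesis on one class to reveal its behavior on others, and the sample must not expose these links. Second, a matching learner needs to approximate a hypothesis class whose ordinary covering numbers can be exponential in the sample size.

For the first, we arrange the classes in a tower. The pattern on each level selects a small part of the next level, and only that part carries signal. Each level is wide enough that its signal cannot be located. For the second, we prove a Sauer-type lemma that gives covers of the usual VC size outside slightly more than $d$ classes. Each scale of approximation needs its own exceptional classes, and $k$ scales reduce a logarithm to its $k$th iterate. Our contributions are as follows.

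- We construct, for each $d$, one hypothesis class on which charging $kd$ classes with coefficient one leaves a residual of order $\sqrt{d\log^{(k)}(m/d)/m}$ for every learner. The hard distributions have a Bayes classifier in the class.
- We give learners that match this bound for fixed $d$ and $k$. We also show that the guarantee of pooled ERM can be attained with its sum cut to the $O(d\log^*(m/d))$ largest terms, and that this order is optimal.
- We determine the minimax excess risk under the constraint $\sup_t\Delta_t\le\lambda$, up to universal constants, for all $m\ge d\ge1$ and $\lambda\ge0$.

## 2 Explanation Classes and Their Costs

Let $(X,Y)\sim P$, where $X$ is a graph or any other input and $Y\in\{0,1\}$. A score $q(X)\in[0,1]$ has risk $R(q)=\mathbb E\ell(q(X),Y)$, where $\ell(q,y)=y+(1-2y)q$. For a nonempty binary class $\mathcal H$, put $R^*_{\mathcal H}=\inf_{h\in\mathcal H}R(h)$.

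A fixed map $T$ gives each input a *key*, and inputs with equal keys form an explanation class. A learner knows $(\mathcal H,T)$, receives $m$ i.i.d. examples, and may be randomized and improper. Following Anonymous (2027), we work on standard Borel spaces and assume that the learning rules we define are measurable. The letters $c,C$ denote positive universal constants, and logarithms are natural.

**Dimension.** A *transversal* is a set of inputs with pairwise distinct keys. The across-class dimension $\mathrm{VC}_T(\mathcal H)$ is the largest size of a transversal shattered by $\mathcal H$ (Shao et al., 2022). Throughout, $\mathrm{VC}_T(\mathcal H)\le d$ and $m\ge d\ge1$.

**Costs of a class.** Write $\eta_x=\mathbb P(Y=1\mid X=x)$, $\eta_t=\mathbb P(Y=1\mid T=t)$, and $c_t^*=\mathbf 1\{\eta_t>1/2\}$. Define

$$\Delta_t=\mathbb E\big[|\eta_X-\eta_t|\,\mathbf 1\{T=t\}\big],\qquad 
\Gamma_t=\mathbb E\big[\big(\ell(c_t^*,\eta_X)-\min\{\eta_X,1-\eta_X\}\big)\mathbf 1\{T=t\}\big].$$

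The first is the insufficiency of class $t$. The second is the excess Bayes risk from giving the whole class one label. Since $u\mapsto\min\{u,1-u\}$ is 1-Lipschitz, $0\le\Gamma_t\le\Delta_t$.

For a nonnegative family $(a_t)$, let

$$a^{[r]}=\sup_{|E|\le r}\sum_{t\in E}a_t$$

be the sum of its $r$ largest entries. If $I(Y;X\mid T)\le\kappa$, Pinsker's inequality gives $\Delta^{[r]}\le\sum_t\Delta_t\le\sqrt{\kappa/2}$.

**Iterated logarithms.** For $\nu\ge1$, set

$$L_0(\nu)=\nu,\qquad L_{k+1}(\nu)=\max\{1,\log L_k(\nu)\},\qquad \log^*\nu=\min\{k\ge1:L_k(\nu)=1\}.$$

Our rates are

$$\rho_k=\sqrt{\frac{d\,L_k(m/d)}{m}}.$$

They decrease from $\rho_0=1$ to $\sqrt{d/m}$, which is reached at $k=\log^*(m/d)$.

## 3 How Many Classes Must Be Charged

### 3.1 A Tower of Explanation Classes

**Theorem 3.1 (Lower bound).** *For each $d\ge1$ there is a pair $(\mathcal H_d,T)$ on a countable domain, with $\mathrm{VC}_T(\mathcal H_d)=d$, that has the following property. Let $m\ge d$, let $A>0$, and let integers $r,k\ge0$ and $\theta\in(0,1]$ satisfy $Ar\le(k+1-\theta)d$. For every learner $\hat q$ there is a distribution, with a Bayes classifier in $\mathcal H_d$, such that*

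$$\mathbb E R(\hat q)\ \ge\ R^*_{\mathcal H_d}+A\Delta^{[r]}+\frac{\theta^2}{204}\,\rho_k. \tag{1}$$

Since $\Gamma_t\le\Delta_t$, the bound also holds with $\Gamma^{[r]}$.

**Keeping the dimension small.** Take $d=1$ and use $k+1$ keys, called levels. A hypothesis writes $M_j$ bits on level $j$. The level is divided into $N_j$ regions, one for each possible string of bits on the earlier levels, and the hypothesis is zero outside the region addressed by its own string. A positive prediction on one level then determines all earlier levels. Hence no two points with different keys are shattered.

**Hiding the address.** The inputs are spread evenly over all regions, and labels outside the addressed region are fair coins. Finding that region would reveal every earlier bit. Taking $M_j=N_j^8$ for $j\ge2$ makes its signal statistically undetectable, at the price of making $N_{j+1}$ exponential in $N_j$.

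Every level must carry the same insufficiency, so the label bias grows in proportion to $N_j$. Biases cannot exceed one, which limits $N_{k+1}$ to a power of $m/d$. This leaves room for order $L_k(m/d)$ bits on the first level, and these set the scale $\rho_k$. The learner loses nearly the full insufficiency of all $k+1$ levels and is excused for only $k$ of them. Appendix A.1 gives the proof.

### 3.2 Learning by Repairing a Few Classes

**Theorem 3.2 (Upper bounds).** *Let $\mathrm{VC}_T(\mathcal H)\le d\le m$. Write $r=kd+s$ with integers $k\ge1$ and $0\le s<d$, and put $\alpha=(s+1)/d$. There are learners returning deterministic classifiers $\hat g_1,\hat g_2$ such that, for every $P$ and $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$:*

$$R(\hat g_1)\le R^*_{\mathcal H}+3\Delta^{[r]}+C\alpha^{-3/2}\rho_k+C\sqrt{\frac{\log(2/\delta)}m}, \tag{2}$$

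$$R(\hat g_2)\le R^*_{\mathcal H}+\Gamma^{[r]}+C\alpha^{-3/2}\rho_k+C\sqrt{\frac{kd+\log(2/\delta)}m}. \tag{3}$$

*The learners depend only on $\mathcal H,T,d,r$ and the sample.*

With $k=\log^*(m/d)$ and $s=d-1$, bound (2) is the guarantee of exact pooled ERM with all but $r$ terms of the sum deleted. Bound (3) lowers the coefficient to one and uses the smaller cost $\Gamma_t$. In particular, if some Bayes rule is constant on each class, it gives excess risk $O(\sqrt{d\log^*(m/d)/m})$ at fixed confidence. This needs neither a margin nor Bayes realizability, both of which Anonymous (2027) assume in that setting.

**Why a different learner is needed.** Take $m$ equally likely keys, each containing two equally likely inputs. Let $\mathcal H=\{h\}$, where $h$ separates each pair, and let $Y=h(X)$. Then $\Delta_t=1/(2m)$. Pooled ERM is constant on every observed key, so its expected excess risk is at least $(1-e^{-1})/2$. It satisfies neither (2) nor (3).

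**Covers with exceptional classes.** On a finite sample, we approximate each hypothesis to Hamming accuracy $\epsilon$ outside fewer than $(1+\alpha)d$ classes. The cover has log-size $O_\alpha(d\log(e/\epsilon))$. Its construction rests on the following lemma, in which the blocks are the explanation classes.

**Lemma 3.3 (Sauer's lemma for block distance).** *Let $n\ge d$, and let $V$ be a family of binary vectors on at most $n$ positions partitioned into blocks. Suppose that $V$ shatters no transversal of size $d+1$. If $0<\alpha\le1$ and every two distinct members of $V$ differ in at least $(1+\alpha)d$ blocks, then*

$$|V|\le2\,(en/d)^{112d/\alpha^2}.$$

Distance $d$ would not suffice, since repeating an arbitrary word in $d$ equal blocks gives $2^{n/d}$ vectors.

**Repairs.** We chain through $k$ covers whose inverse accuracies grow like a tower. Each hypothesis collects at most $r$ exceptional classes, and we modify it only there. For (3), we overwrite those classes by constants. For (2), we split each into two cells using the preceding approximation, and average within the cells. The repaired family has small Rademacher complexity, and a leave-one-out rule competes with it. Appendices A.2–A.4 give the proofs.

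### 3.3 Minimax Rates

Define the optimal residual after charging $r$ classes with coefficient $A$, and the optimal excess risk under a per-class tolerance:

$$\mathcal E_A(m,d,r)=\sup_{\mathcal H,T}\ \inf_{\hat q}\ \sup_P\ \big\{\mathbb ER(\hat q)-R^*_{\mathcal H}-A\Delta^{[r]}\big\},$$

$$\mathcal M(m,d,\lambda)=\sup_{\mathcal H,T}\ \inf_{\hat q}\ \sup_{P:\ \sup_t\Delta_t\le\lambda}\big\{\mathbb ER(\hat q)-R^*_{\mathcal H}\big\}.$$

The outer suprema range over pairs with $\mathrm{VC}_T(\mathcal H)\le d$.

**Corollary 3.4 (The hierarchy and its endpoint).** *Let $m\ge d\ge1$.*

*(i) If $r=kd+s$, $0\le s<d$, and $1\le k\le L_k(m/d)$, then*

$$c\Big(\frac{d-s}{d}\Big)^2\rho_k\ \le\ \mathcal E_1(m,d,r)\ \le\ C\Big(\frac d{s+1}\Big)^{3/2}\rho_k .$$

*(ii) If $r\ge d(\log^*(m/d)+1)$, then $\mathcal E_3(m,d,r)\le C\sqrt{d/m}$. Conversely, for any $A>0$, the bound $\mathcal E_A(m,d,r)\le B\sqrt{d/m}$ implies $Ar\ge d(\log^*(m/d)-C_B)$, where $C_B$ depends only on $B$.*

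For fixed $d$ and $r\ge d$, part (i) applies to all large $m$. At $s=\lfloor d/2\rfloor$, its two sides agree up to a universal constant.

**Theorem 3.5 (Minimax excess risk).** *For all $m\ge d\ge1$ and $\lambda\ge0$, up to universal constants,*

$$\mathcal M(m,d,\lambda)\ \asymp\ \min_{k\ge0}\left\{kd\lambda+\sqrt{\frac{d\,L_k(m/d)}m}\right\}. \tag{4}$$

*In particular, $\mathcal M(m,d,1/\sqrt{dm})\asymp\sqrt{d/m}\,\log^*(m/d)$.*

At $\lambda=0$, the risk has order $\sqrt{d/m}$. As $m\to\infty$, it has order $\min\{1,d\lambda\}$. When $d\lambda=\sqrt{d/m}$, the true risk exceeds the sum of these two terms by an unbounded factor. Thus approximation and estimation errors do not simply add in this problem.

## 4 Related Work

**Explanations and invariances.** The closest work is Anonymous (2027), whose Theorem A.5 is the bound that we sharpen. The cost $\Gamma_t$ comes from their analysis of selective sharing. The dimension was introduced by Shao et al. (2022) for deterministic invariant labels and applied to graph explanations by Zheng et al. (2024). It is also the mutual VC dimension, in the sense of Hu and Peale (2023), of $\mathcal H$ and the functions constant on each class.

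**Shattering and covers.** Counting shattered sets by splitting on a coordinate is Pajor's (1985) argument. Alon et al. (2021) use that count as a halving potential for partial concepts. Lemma 3.3 adapts these ideas by counting transversals and averaging the log-count over a random deletion of blocks. The passage from counting to covering follows Dudley (1978). For partial classes, Alon et al. (2026) obtain covers of log-size $O(d\log^2(1/\epsilon))$ and show that this is optimal. Matching our lower bound requires a single logarithm, which our covers achieve for total classes outside the exceptional blocks.

**Prediction and testing.** Dughmi et al. (2025) relate agnostic leave-one-out error to Rademacher complexity, and Lemma A.4 is a form of the interpolation identity in Zou (2026). The conversion to high probability is due to Aden-Ali et al. (2023), with agnostic versions in Dughmi et al. (2025) and Mathiasen et al. (2026). Our lower bound combines Assouad's method (Tsybakov, 2009) with the second-moment calculation used in uniformity testing (Paninski, 2008). The tower is a blockwise analogue of the tree representation of classes of VC dimension one (Ben-David, 2015).

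## 5 Conclusion

At the rate $\sqrt{d/m}$, a learner must pay for order $d\log^*(m/d)$ imperfect explanation classes in the worst case, and it need not pay for more. Before that point, each further $d$ classes paid for adds one iteration to the logarithm in the rate.

Our learners are not claimed to be efficient. The lower bound concerns the costs $\Delta_t$ and $\Gamma_t$, and says nothing about charging per-class mutual information. We leave open whether the term $kd$ in (3) can be removed, and how the optimal constant in Corollary 3.4(i) behaves when $d$ is large and $r/d$ is nearly an integer.

## References

I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. *FOCS*, 2023.

N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.

N. Alon, S. Hanneke, S. Moran, and T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.

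Anonymous. Label sharing through sufficient graph explanations. Submission to *ICLR*, 2027.

S. Ben-David. 2 notes on classes with Vapnik–Chervonenkis dimension 1. arXiv preprint, 2015.

R. M. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 6:899–929, 1978.

S. Dughmi, Y. H. Kalayci, and G. York. Is transductive learning equivalent to PAC learning? *ALT*, 2025.

L. Hu and C. Peale. Comparative learning: A sample complexity theory for two hypothesis classes. *ITCS*, 2023.

M. E. Mathiasen, J. Qian, and N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.

A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54:4750–4755, 2008.

H. Shao, O. Montasser, and A. Blum. A theory of PAC learnability under transformation invariances. *NeurIPS*, 2022.

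A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

X. Zheng, F. Shirani, T. Wang, S. Gao, W. Dong, W. Cheng, and D. Luo. PAC learnability under explanation-preserving graph perturbations. arXiv:2402.05039, 2024.

L.-Y. Zou. The optimal sample complexity of agnostic PAC learning for partial concept classes. arXiv:2611.27946, 2026.

## A Proofs of the Lower and Upper Bounds

### A.1 The Tower

**The class.** Fix a sequence $\mathbf M=(M_1,\dots,M_{k+1})$ of positive integers. Level $j$ consists of the points $(j,a,i,b)$, where

$$a\in\prod_{l<j}\{\pm1\}^{M_l},\qquad i\in[M_j],\qquad b\in\{\pm1\}.$$

The number of addresses $a$ is $N_j=2^{M_1+\dots+M_{j-1}}$. For $w=(w_1,\dots,w_{k+1})$ with $w_j\in\{\pm1\}^{M_j}$, define

$$h_w(j,a,i,b)=\mathbf 1\{a=w_{<j},\ b=w_{j,i}\}.$$

Take $d$ disjoint copies of this tower, with a separate parameter $w$ on each. Let $\mathcal H_d$ be the union of these classes over all finite sequences $\mathbf M$, placed on disjoint domains and extended by zero. The key of a point records its sequence, copy, and level. To obtain graphs, encode the key by a marked motif and $(a,i,b)$ by an attached attributed path.

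A shattered set admits the all-one pattern, so it belongs to a single sequence $\mathbf M$. Within a copy, the value one at level $j$ determines $w_{<j}$ and hence all values on earlier levels. A shattered transversal therefore has at most one point per copy. One first-level point from each copy is shattered, so $\mathrm{VC}_T(\mathcal H_d)=d$.

**A two-point estimate.** For $0\le\gamma\le1/2$, the KL divergence between Bernoulli laws with means $(1\pm\gamma)/2$ is $\gamma\log\frac{1+\gamma}{1-\gamma}\le4\gamma^2$. Suppose two distributions differ only by reversing such a bias on inputs of total mass $p$. By Pinsker's inequality, their $m$-fold products satisfy

$$\mathrm{TV}\le\sqrt{2mp\gamma^2}. \tag{5}$$

Put the uniform marginal on a shattered transversal of size $d$, with independent random biases of size $\gamma=\frac14\sqrt{d/m}$. All $\Delta_t$ vanish, and $\mathcal H_d$ contains a Bayes classifier. By (5), every learner has average excess risk at least

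$$\frac\gamma2\Big(1-\sqrt{2m\gamma^2/d}\Big)\ge\frac1{16}\sqrt{\frac dm}. \tag{6}$$

**Proposition A.1 (Simultaneous loss on all levels).** *Suppose $L_k(m/d)\ge40$ and $0<\theta\le1$, and put $\Lambda=\theta\rho_k/102$. There is a finite family of distributions with the following properties. Each is supported on $(k+1)d$ keys, has $\Delta_t=\Gamma_t=\Lambda/d$ on those keys, and has a Bayes classifier in $\mathcal H_d$. Averaged over the family, every learner has expected excess risk at least $(k+1-\theta/2)\Lambda$.*

*Proof.* **Widths.** Write $\nu=m/d$ and $L_i=L_i(\nu)$. Since $L_k>1$, we have $L_{i-1}=e^{L_i}$ for $1\le i\le k$. Choose

$$M_1=\lfloor L_k/20\rfloor,\qquad M_j=N_j^8\quad(2\le j\le k+1).$$

Then $M_1\ge\max\{2,L_k/40\}$, so $\Lambda\le\frac\theta{16}\sqrt{M_1/\nu}$. For $2\le j\le k+1$,

$$\max\{M_1,2^j\}\le N_j\le L_{k+1-j}^{1/20}\le\nu^{1/20}. \tag{7}$$

The lower bound holds because every width is at least two. The upper bound starts from $N_2=2^{M_1}\le e^{L_k/20}=L_{k-1}^{1/20}$. If it holds at $j\le k$, put $x=L_{k+1-j}\ge e^{40}$. Then $\log N_{j+1}\le2N_j^8\le2x^{2/5}\le x/20$, which proves it at $j+1$.

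**Distributions.** Let $p_j=2^{-j}$ for $j\le k$, and $p_{k+1}=2^{-k}$. Spread mass $p_j/d$ uniformly over level $j$ of each copy. On a copy with parameter $w$, set

$$\eta_{(j,a,i,b)}=\frac12+\frac{\gamma_j}2\,b\,w_{j,i}\,\mathbf 1\{a=w_{<j}\},\qquad \gamma_j=\frac{2\Lambda N_j}{p_j}.$$

These are valid probabilities. Indeed, $\gamma_1\le4\Lambda\le1/4$, and (7) gives $\gamma_j\le N_j^{5/2}/(8\sqrt\nu)\le1/8$ for $j\ge2$.

The hypothesis with the true parameters is a Bayes classifier. Symmetry in $b$ gives $\eta_t=1/2$, and hence $\Delta_t=\Gamma_t=p_j\gamma_j/(2dN_j)=\Lambda/d$.

Put $I_j=\nu p_j\gamma_j^2/N_j=4\nu\Lambda^2N_j/p_j$. The bound on $\Lambda$ and (7) give

$$I_1\le\frac{\theta^2M_1}{32},\qquad I_j\le\frac{\theta^2N_j^3}{64}\quad(j\ge2). \tag{8}$$

**Risk.** Draw all parameter bits independently and uniformly, and let $D$ be the sample. Risk is affine in the score, so we may average over the learner's randomness and treat $\hat q$ as a function of $D$. Fix one copy and define

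$$z_{j,i}=\hat q(j,w_{<j},i,+1)-\hat q(j,w_{<j},i,-1)\in[-1,1].$$

The excess risk on level $j$ of this copy is exactly

$$\frac\Lambda d\Big(1-\frac1{M_j}\sum_{i=1}^{M_j}w_{j,i}z_{j,i}\Big). \tag{9}$$

It remains to bound the expected correlations in (9).

**Removing the later levels.** Let $Q_j$ be the joint law of the parameters and $D$ when labels on levels after $j$ of this copy are replaced by fair coins. The true law is $Q_{k+1}$.

Fix $j\ge2$, and condition on $w_{<j}$ and the parameters of the other copies. Under $Q_{j-1}$ the sample has a product law. Under $Q_j$ it has a mixture of product laws indexed by $w_j$. For a given $w_j$, the one-example likelihood ratio equals $1+\gamma_j(2Y-1)b\,w_{j,i}$ on the addressed region of level $j$, and equals one elsewhere.

With $w_j'$ an independent copy of $w_j$, the chi-square divergence of the mixture therefore satisfies

$$1+\chi^2=\mathbb E\Big(1+\frac{I_j}{m}\frac{\langle w_j,w_j'\rangle}{M_j}\Big)^m
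\le\mathbb E\exp\Big(\frac{I_j\langle w_j,w_j'\rangle}{M_j}\Big)\le\exp\Big(\frac{I_j^2}{2M_j}\Big).$$

By (8), $I_j^2/M_j\le1$, so $\chi^2\le I_j^2/M_j$. Use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and average over the conditioning. The laws of $(w_{<j},D)$ under $Q_j$ and $Q_{j-1}$ are then within total variation

$$\frac{I_j}{2\sqrt{M_j}}\le\frac{\theta}{128N_j}\le\frac{\theta\,2^{-j}}{128}.$$

The variable $w_{j,i}z_{j,i}\in[-1,1]$ is a function of $(w_{\le j},D)$. Removing the levels $l>j$ one at a time gives, for every $j\ge1$,

$$\mathbb E_{Q_{k+1}}[w_{j,i}z_{j,i}]\le\mathbb E_{Q_j}[w_{j,i}z_{j,i}]+\frac\theta{64}\sum_{l>j}2^{-l}. \tag{10}$$

**Testing one bit.** Under $Q_j$, condition on all parameter bits except $w_{j,i}$. Flipping this bit reverses the bias on two inputs of total mass $p_j/(dN_jM_j)$. It changes nothing else, because the later levels have fair labels. By (5),

$$\mathbb E_{Q_j}[w_{j,i}z_{j,i}]\le\sqrt{2I_j/M_j}.$$

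By (7) and (8), this is at most $\theta/4$ for $j=1$ and at most $\theta2^{-j}/4$ for $j\ge2$. Combining with (10),

$$\sum_j\frac1{M_j}\sum_i\mathbb E[w_{j,i}z_{j,i}]\le\frac\theta4+\frac\theta8+\frac\theta{64}\sum_{l\ge2}(l-1)2^{-l}<\frac\theta2.$$

Summing (9) over levels and copies proves the proposition. □

*Proof of Theorem 3.1.* If $L_k(m/d)<40$, then (6) is at least $\rho_k/102$, and $\Delta^{[r]}=0$ for those distributions. Otherwise use Proposition A.1, for which $A\Delta^{[r]}\le Ar\Lambda/d\le(k+1-\theta)\Lambda$. The excess remaining after this charge is at least $\theta\Lambda/2=\theta^2\rho_k/204$ on average, and hence for some member of the family. □

### A.2 Counting and Covering outside a Few Blocks

*Proof of Lemma 3.3.* For $U\subseteq V$ and a set $K$ of blocks, let $\Phi_K(U)$ count the transversals that are shattered by $U$ and use only blocks in $K$. Set $\Phi_K(\varnothing)=0$. For nonempty $U$ the empty transversal counts, so

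$$1\le\Phi_K(U)\le(en/d)^d.$$

The count is monotone in $K$ and in $U$.

**Splitting.** Suppose a position $x$ in block $t\in K$ splits $U$ into $U'$ and $U''$. Take a transversal that avoids $t$ and is shattered by both parts. Adding $x$ gives a transversal shattered by $U$ and by neither part. Therefore

$$\Phi_K(U)\ge\Phi_K(U')+\Phi_K(U'')-b,$$

where $b$ counts the transversals within $K$ that are shattered by both parts and meet $t$. This number is at most $\Phi_K(U'')-\Phi_{K\setminus t}(U'')$, and also at most $\Phi_K(U)-\Phi_{K\setminus t}(U)$. Hence

$$\Phi_{K\setminus t}(U'')\le\Phi_K(U)-\Phi_K(U'), \tag{11}$$

$$\Phi_K(U')+\Phi_K(U'')\le2\Phi_K(U)-\Phi_{K\setminus t}(U). \tag{12}$$

**The potential.** Put $\tau=\alpha/4$ and $\beta=7/\tau^2=112/\alpha^2$. Let $K$ contain each block independently with probability $1-\tau$, and define

$$\Psi(U)=\mathbb E\log\Phi_K(U).$$

We prove $|U|\le2e^{\beta\Psi(U)}$ for all nonempty $U\subseteq V$ by induction on $|U|$. This implies the lemma, and it is clear for singletons.

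Fix $U$ and put $z_t=\Phi_{K\setminus t}(U)/\Phi_{K\cup t}(U)\in(0,1]$. This variable is independent of the event $t\in K$. For each $K$, the sum $\sum_{t\in K}(1-z_t)$ is the mean size of a counted transversal, so

$$(1-\tau)\sum_t(1-\mathbb Ez_t)\le d.$$

Call a block *light* if $\mathbb Ez_t\ge\tau$. Fewer than $d/(1-\tau)^2\le(1+\alpha)d$ blocks are not light. By the distance assumption, a member of $U$ is determined by its values on the light blocks.

**Rare values.** List as $x_1,\dots,x_J$ the positions in light blocks on which $U$ is nonconstant, and let $t_i$ be the block of $x_i$. Split $U$ at $x_i$. When $t_i\in K$, inequality (12) and the arithmetic–geometric mean inequality give

$$\Phi_K(U')\Phi_K(U'')\le\Phi_K(U)^2(1-z_{t_i}/2)^2\le\Phi_K(U)^2e^{-z_{t_i}}.$$

Using monotonicity when $t_i\notin K$, we get $\Psi(U')+\Psi(U'')\le2\Psi(U)-\tau(1-\tau)$. One of the two values at $x_i$ therefore lowers $\Psi$ by at least $\tau/3$. Choose such a value and call it *rare*.

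Let $U_i$ be the members of $U$ with no rare value at $x_1,\dots,x_i$, so that $U_0=U$ and $|U_J|\le1$. Put $W_i=U_{i-1}\setminus U_i$. Sums below range over the nonempty $W_i$. Each is a proper subset of $U$, and monotonicity gives

$$g_i:=\Psi(U)-\Psi(W_i)\ge\tau/3.$$

**Summing the branches.** Apply (11) to the split of $U_{i-1}$ into $U_i$ and $W_i$, and telescope. For every $K$,

$$\sum_i\mathbf 1\{t_i\in K\}\,\Phi_{K\setminus t_i}(W_i)\le\Phi_K(U).$$

Let $Z_i=\log\big(\Phi_{K\setminus t_i}(U)/\Phi_{K\setminus t_i}(W_i)\big)\ge0$. The pair $(z_{t_i},Z_i)$ is independent of the event $t_i\in K$. Dividing by $\Phi_K(U)$ and taking expectations gives

$$\sum_i\mathbb E[z_{t_i}e^{-Z_i}]\le\frac1{1-\tau}\le2.$$

Restricting the expectation that defines $g_i$ to the event $t_i\notin K$ shows that $g_i\ge\tau\,\mathbb EZ_i$. Jensen's inequality, under the measure with density $z_{t_i}/\mathbb Ez_{t_i}$, now gives

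$$\mathbb E[z_{t_i}e^{-Z_i}]\ge\mathbb Ez_{t_i}\cdot\exp\Big(-\frac{\mathbb E[z_{t_i}Z_i]}{\mathbb Ez_{t_i}}\Big)\ge\tau e^{-g_i/\tau^2}.$$

Thus $\sum_ie^{-g_i/\tau^2}\le2/\tau$. Since $g_i\ge\tau/3$,

$$\sum_ie^{-\beta g_i}\le\frac2\tau\,e^{-2/\tau}\le\frac12.$$

The induction hypothesis yields

$$|U|\le1+2\sum_ie^{\beta\Psi(W_i)}\le1+e^{\beta\Psi(U)}\le2e^{\beta\Psi(U)}.\qquad\square$$

In the next two lemmas, $V\subseteq\{0,1\}^n$ is any nonempty family that shatters no transversal of size $d+1$, and $n\ge d$.

**Lemma A.2 (Cover with exceptional blocks).** *For $\alpha,\epsilon\in(0,1]$ there is $\mathcal N\subseteq V$ with $\log|\mathcal N|\le C\alpha^{-3}d\log(e/\epsilon)$ and the following property. Every $h\in V$ has an approximation $\pi(h)\in\mathcal N$ and a set $E(h)$ of fewer than $(1+\alpha)d$ blocks, outside which $h$ and $\pi(h)$ differ in at most $\epsilon n$ positions.*

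*Proof.* Call two vectors *close* if such a set of blocks exists. Let $\mathcal N$ be a maximal subfamily in which no two distinct members are close. It has the required approximation property, so it remains to bound $N=|\mathcal N|$.

Draw $n'=\lceil4(d+\log N)/\epsilon\rceil$ positions independently and uniformly, and fix two distinct members of $\mathcal N$. As long as the draws have found disagreements in fewer than $(1+\alpha)d$ blocks, the next draw finds one in a new block with probability greater than $\epsilon$. The probability of ending with fewer than $(1+\alpha)d$ such blocks is therefore at most

$$\mathbb P\{\mathrm{Bin}(n',\epsilon)\le2d\}\le4^d(1-\epsilon/2)^{n'}\le4^de^{-2d}N^{-2}<N^{-2}.$$

Some draw succeeds for all pairs. Lemma 3.3, applied to the restrictions, gives $N\le2(en'/d)^{\beta d}$ with $\beta=112/\alpha^2$. For $x=d^{-1}\log N$, this implies

$$x\le1+\beta\log\frac{14(1+x)}\epsilon\le1+\beta\log\frac{28\beta}\epsilon+\frac{1+x}2.$$

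Hence $x\le3+2\beta\log(28\beta/\epsilon)\le C\alpha^{-3}\log(e/\epsilon)$. □

### A.3 Chaining and Repair

For finite $F\subseteq[0,1]^n$, write $\mathfrak R(F)=\mathbb E\max_{f\in F}\langle\sigma,f\rangle$, where $\sigma$ consists of independent uniform signs. We identify a set of blocks with the union of its positions when restricting a vector.

We use the standard maximal inequality. For at most $e^S$ centered sub-Gaussian variables with variance proxy $v$, the expected maximum is at most $\sqrt{2vS}$.

**Lemma A.3 (Repair).** *Let $r,k,\alpha$ be as in Theorem 3.2. One can assign to each $h\in V$ a set $B(h)$ of at most $r$ blocks, and a partition of each of these blocks into at most two cells, such that the following hold.*

*(i) Let $F_1$ consist of the vectors obtained by replacing each $h$ by its mean on each of its cells. Then*

$$\mathfrak R(F_1)\le C\alpha^{-3/2}\sqrt{ndL_k(n/d)}.$$

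*(ii) Let $F_2$ consist of all vectors obtained from some $h$ by overwriting each block of $B(h)$ with a binary constant. Then*

$$\mathfrak R(F_2)\le C\alpha^{-3/2}\sqrt{ndL_k(n/d)}+C\sqrt{nr}.$$

*Proof.* **Scales.** Write $L_i=L_i(n/d)$. Set $\epsilon_0=1$ and, for $1\le j\le k$,

$$\epsilon_j=\frac{16^{-j}}{L_{k-j}},\qquad\alpha_j=2^{-j}\alpha.$$

Lemma A.2 with $(\alpha_j,\epsilon_j)$ gives $\pi_j(h)$ and $E_j(h)$. Delete from $E_j(h)$ every block with at most $\epsilon_jn/d$ positions. Since $|E_j(h)|\le2d$, there are now at most $3\epsilon_jn$ disagreements outside $E_j(h)$. At most $d/\epsilon_j$ blocks are large enough to remain, so $E_j(h)$ takes at most $(e/\epsilon_j)^{2d}$ values.

We have $\log(e/\epsilon_j)\le5jL_{k-j+1}$, and $L_{k-j+1}$ is nondecreasing in $j$. Consequently the *record* $(\pi_i(h),E_i(h))_{i\le j}$ takes at most $e^{S_j}$ values, where

$$S_j=C\alpha^{-3}\,j\,8^j\,d\,L_{k-j+1}.$$

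For $j\ge2$, the factor $L_{k-j+1}$ cancels in the product $\epsilon_{j-1}S_j$, which is at most $C\alpha^{-3}j2^{-j}d$. Therefore

$$\sum_{j=1}^k\sqrt{\epsilon_{j-1}S_j}\le C\alpha^{-3/2}\sqrt{dL_k},\qquad\sum_{j=1}^k\sqrt{\epsilon_{j-1}}\le2. \tag{13}$$

**The chain.** Suppress $h$ from the notation. Let $B_0=\varnothing$, $B_j=E_1\cup\dots\cup E_j$, and $B(h)=B_k$. Then $|B_k|<(k+\alpha)d=r+1$.

Put $u_0=0$. Let $u_j$ equal $\pi_j$ outside $B_j$ and $u_{j-1}$ on $B_j$. For every $j\ge0$, the binary vectors $h$ and $u_j$ differ in at most $3\epsilon_jn$ positions outside $B_j$. At $j=k$ this number is at most $3d$.

The increment $v_j=u_j-u_{j-1}$ is determined by the $j$th record. It vanishes on $B_j$, and so $\|v_j\|_2^2\le6\epsilon_{j-1}n$.

**Proof of (i).** Split each block of $B_j\setminus B_{j-1}$ into cells according to the value of $u_{j-1}$. Let $P_j$ be the orthogonal projection onto the span of the indicators of these cells. It has rank at most $4d$ and is determined by the $j$th record.

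On these cells, $u_k=u_{j-1}$ is constant. The repaired vector is therefore

$$\sum_jv_j+(h-u_k)\mathbf 1_{B_k^c}+\sum_jP_j(h-u_{j-1}).$$

The first two terms contribute at most $\sum_j\sqrt{12\epsilon_{j-1}nS_j}+3d$ to $\mathfrak R(F_1)$.

For the last term, the cells of step $j$ lie outside $B_{j-1}$, so

$$\langle\sigma,P_j(h-u_{j-1})\rangle\le\sqrt{3\epsilon_{j-1}n}\,\|P_j\sigma\|_2.$$

The unit sphere in the range of $P_j$ has a $1/2$-net of size at most $5^{4d}$. Applying the maximal inequality over all records and net points gives

$$\mathbb E\max_h\|P_j\sigma\|_2\le2\sqrt{2(S_j+4d\log5)}\le C\sqrt{S_j}.$$

Now use (13) and $d\le\sqrt{nd}$.

**Proof of (ii).** For any fixed $v\in\mathbb R^n$, Cauchy–Schwarz and Jensen give

$$\mathbb E\max_{|B|\le r}\sum_{t\in B}\Big|\sum_{i\in t}\sigma_iv_i\Big|\le\sqrt r\,\|v\|_2. \tag{14}$$

Taking $v=\mathbf 1$ bounds the contribution of the overwritten blocks by $\sqrt{nr}$.

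Outside these blocks, a repaired vector equals $\sum_jv_j$ except in at most $3d$ positions. Define

$$G_v(\sigma)=\max_{|B|\le r}\langle\sigma,v\mathbf 1_{B^c}\rangle.$$

By (14), $\mathbb EG_v\le\sqrt r\|v\|_2$. Flipping $\sigma_i$ changes $G_v$ by at most $2|v_i|$. The bounded-differences inequality thus makes $G_v-\mathbb EG_v$ sub-Gaussian with variance proxy $\|v\|_2^2$. It follows that

$$\mathbb E\max_hG_{v_j}\le\sqrt{6\epsilon_{j-1}n}\,\big(\sqrt r+\sqrt{2S_j}\big).$$

Sum over $j$ and use (13). □

### A.4 From Repairs to a Learner

The next lemma is known (see Section 4). We include its short proof.

**Lemma A.4 (Leave-one-out prediction).** *For finite nonempty $F\subseteq[0,1]^n$, there are predictions $a_i(y_{-i})\in[0,1]$ such that, for every $y\in\{0,1\}^n$,*

$$\sum_i\ell(a_i,y_i)=\min_{f\in F}\sum_i\ell(f_i,y_i)+\mathfrak R(F).$$

*The construction commutes with permutations of the positions.*

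*Proof.* Define $\phi(\sigma)=\max_{f\in F}\langle\sigma,f\rangle$ on $\{\pm1\}^n$, and extend it multilinearly to $[-1,1]^n$. Then $\phi(0)=\mathfrak R(F)$. The derivative $\partial_i\phi$ does not depend on coordinate $i$, and it lies in $[0,1]$ because every $f_i$ does.

For $\sigma=2y-1$, set $a_i=\int_0^1\partial_i\phi(u\sigma)\,du$. The chain rule gives $\sum_i\sigma_ia_i=\phi(\sigma)-\phi(0)$. Substitute $\ell(a,y_i)=y_i-\sigma_ia$. □

The repaired classes depend on the inputs, so their empirical costs need a uniform bound.

**Lemma A.5 (The largest empirical costs).** *For a measurable function $\psi$ with values in $[0,1]$, put*

$$a_t=\mathbb E[\psi(X)\mathbf 1\{T=t\}],\qquad\hat a_t=\frac1n\sum_{i=1}^n\psi(X_i)\mathbf 1\{T(X_i)=t\}.$$

*Then $\mathbb E\hat a^{[r]}\le a^{[r]}+\sqrt{r/n}$ and $\mathbb E\hat a^{[r]}\le\frac32a^{[r]}+2(r/n)^{2/3}$.*

*Proof.* Let $Z_t=n\hat a_t$ and $\mu_t=na_t$. The second and fourth central moments of $Z_t$ are at most $\mu_t$ and $\mu_t+3\mu_t^2$. These imply

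$$\mathbb E(Z_t-\tfrac32\mu_t)_+^3\le8\mu_t.$$

Indeed, when $\mu_t\ge1$ the integrand is at most $2(Z_t-\mu_t)^4/\mu_t$. When $\mu_t<1$, bound it by $(Z_t-\mu_t)^2+(Z_t-\mu_t)^4$.

Keys of probability zero almost surely occur at most once, and each occurrence contributes at most one to either sum below. Adding their contribution to that of the countably many remaining keys gives

$$\mathbb E\sum_t(Z_t-\mu_t)^2\le n,\qquad\mathbb E\sum_t(Z_t-\tfrac32\mu_t)_+^3\le8n.$$

By Hölder's inequality,

$$\hat a^{[r]}\le a^{[r]}+\frac{r^{1/2}}n\|Z-\mu\|_2,\qquad
\hat a^{[r]}\le\tfrac32a^{[r]}+\frac{r^{2/3}}n\|(Z-\tfrac32\mu)_+\|_3.$$

Take expectations and apply Jensen's inequality. □

*Proof of Theorem 3.2.* We may assume $m\ge6d$, since otherwise both bounds hold for large $C$. We may also assume $k\le\log^*(m/d)$, since lowering $k$ to this value with $s$ fixed only strengthens them.

**The rule.** Given $n\ge d$ inputs, sort them by a fixed Borel linear order. Apply Lemma A.3 to the trace of $\mathcal H$, with keys as blocks and with a fixed rule for all choices. Use $F=F_1$ for (2) and $F=F_2$ for (3). Repaired vectors agree on identical inputs, so the order of ties is irrelevant.

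Given $n-1$ labeled examples and a query, construct $F$ on all $n$ inputs and predict by Lemma A.4. This rule is symmetric in the labeled examples. Let $q_n$ be the score it produces from the first $n-1$ examples. Let $\mathrm{LOO}_n$ be its average leave-one-out loss on the first $n$ examples.

**The comparator.** Fix $h\in\mathcal H$ with $R(h)\le R^*_{\mathcal H}+m^{-1/2}$. Let $f\in F$ be the repair of its trace, using the constants $c_t^*$ in the case of $F_2$. The vector $f$ does not depend on the sample labels.

For $F_1$, the differences $f_i-h(X_i)$ sum to zero on each cell. On a cell inside class $t$,

$$\sum_i\big[\ell(f_i,\eta_{X_i})-\ell(h(X_i),\eta_{X_i})\big]
=2\sum_i(\eta_t-\eta_{X_i})(f_i-h(X_i))\le2\sum_i|\eta_{X_i}-\eta_t|.$$

In this case set $\psi(x)=|\eta_x-\eta_{T(x)}|$ and $b=2$, so that $a_t=\Delta_t$.

For $F_2$, set $\psi(x)=\ell(c^*_{T(x)},\eta_x)-\min\{\eta_x,1-\eta_x\}$ and $b=1$, so that $a_t=\Gamma_t$. Overwriting position $i$ raises its conditional expected loss by at most $\psi(X_i)$.

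At most $r$ classes are repaired, so Lemma A.4 gives in both cases

$$\mathrm{LOO}_n\le U_n+\xi_n+\frac{\mathfrak R(F)}n, \tag{15}$$

where

$$U_n=\frac1n\sum_i\ell(h(X_i),\eta_{X_i})+b\,\hat a^{[r]},\qquad
\xi_n=\frac1n\sum_i\big[\ell(f_i,Y_i)-\ell(f_i,\eta_{X_i})\big].$$

Conditional on the inputs, $\xi_n$ is an average of independent, bounded, centered variables. Changing one input changes $U_n$ by at most $3/n$. Hence $\xi_n$ and $U_n-\mathbb EU_n$ are sub-Gaussian with variance proxy $C/n$.

Lemma A.5 gives

$$\mathbb EU_n\le R(h)+
\begin{cases}3\Delta^{[r]}+4(r/n)^{2/3}&\text{for }F_1,\\ \Gamma^{[r]}+\sqrt{r/n}&\text{for }F_2.\end{cases} \tag{16}$$

**Averaging.** Let $n_0=\lfloor m/3\rfloor$ and $\hat q=n_0^{-1}\sum_{n=n_0+1}^{2n_0}q_n$. Write $\zeta_n=\ell(q_n(X_n),Y_n)$.

The variables $R(q_n)-\zeta_n$ are bounded martingale differences as $n$ increases. By symmetry, $\mathrm{LOO}_n$ is the conditional mean of $\zeta_n$ given the multiset of the first $n$ examples and all later examples. Thus $\zeta_n-\mathrm{LOO}_n$ are bounded martingale differences as $n$ decreases. Two applications of Azuma's inequality show that, with probability at least $1-\delta/3$,

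$$R(\hat q)\le\frac1{n_0}\sum_n\mathrm{LOO}_n+C\sqrt{\frac{\log(2/\delta)}m}.$$

By convexity of the exponential, the averages of $\xi_n$ and of $U_n-\mathbb EU_n$ over $n$ are sub-Gaussian with variance proxy $C/m$. This needs no independence across $n$. With probability at least $1-\delta/3$, they contribute at most $C\sqrt{\log(2/\delta)/m}$.

Combine (15), (16), and Lemma A.3, using $m/3\le n\le m$. For (2), the bound $r\le d(\log^*(m/d)+1)$ gives $(r/n)^{2/3}\le C\sqrt{d/m}$. For (3), use $r\le2kd$. This proves both bounds for the score $\hat q$.

**Deterministic output.** As in Anonymous (2027), use the identity $R(\hat q)=\int_0^1R(\mathbf 1\{\hat q\ge u\})\,du$. Choose a threshold by minimizing error on the remaining $m-2n_0\ge m/3$ examples. Given $\hat q$, the threshold classifiers form a class of VC dimension at most one. The standard VC deviation bound adds at most $C\sqrt{\log(2/\delta)/m}$, with failure probability $\delta/3$. □

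### A.5 The Minimax Statements

The learners of Theorem 3.2 do not depend on $\delta$. Integrating their tails gives the same bounds in expectation, with $\log(2/\delta)$ replaced by a constant. We also use the inequality

$$\log^*\nu\le k+\log^*L_k(\nu), \tag{17}$$

which follows from the definition.

*Proof of Corollary 3.4.* For (i), apply Theorem 3.1 with $A=1$ and $\theta=(d-s)/d$. The upper bound follows from (3), since $\Gamma^{[r]}\le\Delta^{[r]}$ and $k\le L_k(m/d)$.

For the first claim of (ii), use (2) with $k=\log^*(m/d)$ and $s=d-1$. For the converse, apply Theorem 3.1 with $k=\lceil Ar/d\rceil$ and $\theta=1$. It gives $L_k(m/d)\le(204B)^2$, and (17) completes the proof. □

*Proof of Theorem 3.5.* For the upper bound, the term $k=0$ equals one and is trivial. For $k\ge1$, use (2) with $s=d-1$. Then $\alpha=1$ and $3\Delta^{[r]}\le6kd\lambda$.

For the lower bound, (6) gives $\mathcal M\ge\frac1{16}\sqrt{d/m}$, which settles $\lambda=0$. Let $\lambda>0$. Whenever $L_j(m/d)\ge40$, Proposition A.1 with index $j$ and $\theta=\min\{1,d\lambda/\rho_j\}$ produces distributions with $\sup_t\Delta_t\le\lambda$. Therefore

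$$\mathcal M\ge\frac{j+1/2}{102}\min\{d\lambda,\rho_j\}. \tag{18}$$

Let $k$ be the least index with $\rho_k\le\max\{d\lambda,\sqrt{40d/m}\}$. The minimum in (4) is at most $(k+1)d\lambda+\sqrt{40d/m}$.

If $k\ge1$, then $\rho_{k-1}>d\lambda$ and $L_{k-1}(m/d)>40$. Inequality (18) at $j=k-1$ gives $\mathcal M\ge(k+1)d\lambda/408$. Together with (6), this proves the lower bound.

If $k=0$, then either $m/d\le40$, or $m/d>40$ and $d\lambda\ge1$. Use (6) in the first case and (18) at $j=0$ in the second. Both give $\mathcal M\ge c$, while the minimum in (4) is at most one.

Finally, at $\lambda=1/\sqrt{dm}$ the minimum equals

$$\sqrt{d/m}\;\min_{k\ge0}\big\{k+\sqrt{L_k(m/d)}\big\}.$$

The last factor is at most $\log^*(m/d)+1$. It is at least $c\log^*(m/d)$ by (17) and the bound $\log^*x\le C\sqrt x$ for $x\ge1$. □
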